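\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ox}{\otimes}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\RCO}{R_{\mathrm{CO}}^{\mathrm{cq}}}
\newcommand{\eco}{\varepsilon_{\mathrm{CO}}}
\newcommand{\epa}{\varepsilon_{\mathrm{PA}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of the Omniscience Bounds\\ for Conference Key and GHZ Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}
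\maketitle

\begin{abstract}
Salek and Winter bounded from below the rates at which conference key and Greenberger-Horne-Zeilinger (GHZ) states can be distilled from many copies of a finite-dimensional multipartite mixed state. Each bound is a conditional entropy of the outcomes of local instruments, minus the rate of communication for omniscience. The instruments are arbitrary for the key, and have one Kraus operator per outcome for GHZ states. We give a short proof of both bounds, under the same hypotheses, from typical subspaces, gentle measurement and Uhlmann's theorem. The main step shows that measuring random hashes of the outcomes has almost the same effect, on the systems a player does not hold, as measuring the outcomes themselves. Uhlmann's theorem then provides that player's decoder, already in coherent form. No joint typicality lemma or covering lemma is needed. The resulting GHZ protocol has two rounds of classical communication and borrows no entanglement.
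\end{abstract}

\section{Introduction and preliminaries}

\IEEEPARstart{P}{layers} in a quantum network who share a noisy state may want to turn it into a secret key known to all of them, or into GHZ states $\ket{\Gamma_m}=(\ket{0}^{\ox m}+\ket{1}^{\ox m})/\sqrt2$. This paper gives a simpler proof of the rates that Salek and Winter \cite{SW} obtained for these two tasks. We fix the notation first and then describe the earlier work.

There are $m\geq2$ players, indexed by $[m]=\{1,\ldots,m\}$. For $J\subseteq[m]$ we write $J^c=[m]\setminus J$ and $X_J=(X_i:i\in J)$, and we abbreviate $X=X_{[m]}$. Hilbert spaces are finite-dimensional, alphabets are finite and logarithms are binary. The von Neumann entropy is $S$, and $S(A|B)=S(AB)-S(B)$. For a vector $\ket\alpha$, normalised or not, $\alpha=\proj\alpha$ and $\alpha^G$ is its marginal on $G$. The Euclidean, trace and Hilbert-Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The trace distance $\frac12\|\rho-\sigma\|_1$ does not increase under channels, and for unit vectors it is at most their Euclidean distance. Limits are taken as the block length $n\to\infty$.

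The proofs use three textbook facts; see for instance \cite{Wilde:book}.

\begin{itemize}
\item[(F1)] \emph{Typical subspaces.} Let $\tau$ be a state and $\eta>0$. The $\eta$-typical projector $P$ of $\tau^{\ox n}$ is its spectral projector for the interval $[2^{-n(S(\tau)+\eta)},2^{-n(S(\tau)-\eta)}]$. It satisfies $\Tr P\tau^{\ox n}\to1$ and $\Tr P\leq2^{n(S(\tau)+\eta)}$.
\item[(F2)] \emph{Gentle measurement.} For a state $\tau$ and a projector $\Pi$, we have $\|\tau-\Pi\tau\Pi\|_1\leq2\sqrt{1-\Tr\Pi\tau}$.
\item[(F3)] \emph{Uhlmann's theorem.} For any vectors $\ket\alpha^{GB}$ and $\ket\beta^{GB'}$ with $\dim B\leq\dim B'$, there is an isometry $V:B\to B'$ with $\|V\ket\alpha-\ket\beta\|^2\leq\|\alpha^G-\beta^G\|_1$.
\end{itemize}
To obtain this form of (F3), choose $V$ with $\bra\beta V\ket\alpha=\|\sqrt{\alpha^G}\sqrt{\beta^G}\|_1$ \cite{Uhlmann}. The left side is then at most $\|\sqrt{\alpha^G}-\sqrt{\beta^G}\|_2^2$, which is at most the right side by the Powers-St{\o}rmer inequality \cite{PS}.

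Csisz\'ar and Narayan \cite{CN} solved conference key agreement from classical sources by \emph{communication for omniscience} (CO): the players broadcast until each knows all the data, and then hash the data to a key. Devetak and Winter \cite{DW} showed that a bipartite key protocol, run in superposition, can produce entanglement. For multipartite pure states, Vrana and Christandl \cite{VC} distilled GHZ states at the Csisz\'ar-Narayan rate of the outcomes of local basis measurements. Salek and Winter \cite{SW:pure} improved this by letting each player keep a quantum system $A_i'$ beside the outcome $X_i$. Sun \cite{Sun} has since shown that the key and GHZ capacities of a pure state are equal.

For a mixed state $\rho$ with purifying system $E$, the main theorem of Salek and Winter \cite[Thm.~14]{SW} bounds the distillable GHZ rate by
\begin{equation}
\label{eq:main}
 D(\rho)\geq S(X|EA'_{[m]\setminus j})-\RCO ,
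\end{equation}
for any player $j$ and any local instruments with one Kraus operator per outcome. Here $\RCO$ is the omniscience rate, defined in \eqref{eq:region} below. Their proof needs a simultaneous decoder, because the same broadcasts must serve $m$ receivers with different quantum side information. That decoder is constructed in \cite{SW:pure} from Sen's joint typicality lemma \cite{Sen}. The proof then sends the hash values coherently, at a cost in GHZ states that is subtracted from the yield. It finishes with a type measurement and an operator covering lemma. Wilde \cite{Wilde:tilt} recently gave an elementary construction of the simultaneous decoder. It retains Sen's tilted subspaces, and combines them with a Gram matrix estimate, a bound for the pretty-good measurement and the quantum Stein lemma.

We prove \eqref{eq:main} and its companion for the key \cite[Thm.~2]{SW} without constructing a decoding measurement. A player can extract a copy of $X$ as soon as the state of everything else is nearly diagonal in $X$. The off-diagonal part is a sum over the sets $J$ of players on which the row and column indices differ. Each summand can be estimated separately, and it is small under the omniscience constraint for that $J$. The same estimate also gives privacy amplification.

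Several of the ideas are borrowed. Reading the decodability of classical data from the complementary system appears in the work of Renes \cite{Renes} and of Dupuis, Szehr and Tomamichel \cite{DST}. The entropy difference that governs our estimate is, for a single system, the cost of erasing coherence found by Singh \emph{et al.}\ \cite{Singh}. The expansion over subsets is the telescoping trick of Colomer and Winter \cite{CW} and of Cheng, Gao and Berta \cite{CGB}, who used it for decoupling and convex splitting. Measuring the hashes, instead of sending them coherently, follows the pure-state protocol of \cite{VC}, and the last two steps of our GHZ protocol are adapted from \cite{DW,SW}. The contribution here is to apply the subset expansion to hash measurements, which gives coherent omniscience directly (Lemmas \ref{lem:dephase} and \ref{lem:CO}). No result of these papers is used in the proofs.

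\section{Conference key distillation}

The players and an eavesdropper share $n$ copies of a state $\rho^{A_1\ldots A_mE}$. Player $i$ holds $A_i^n$. The eavesdropper holds $E^n$ and hears every message.

\begin{definition}[{Cf.\ \cite[Def.~1]{SW}}]
In a non-interactive protocol, each player applies an instrument to $A_i^n$ and broadcasts its outcome, of $O(n)$ bits. Given the tuple $L$ of all messages, each player then measures the remaining system to obtain $K_i\in\cK$. The protocol has error at most $\varepsilon$ if
\[
 \Pr\{K_1=\cdots=K_m\}\geq1-\varepsilon
 \quad\text{and}\quad
 \tfrac12\bigl\|\Omega^{K_1LE^n}-u\ox\nu^{LE^n}\bigr\|_1\leq\varepsilon ,
\]
where $\Omega$ is the final state, $u=\one/|\cK|$ and $\nu$ is some state. The capacity $K_{\mathrm{n.i.}}(\rho)$ is the supremum of $\lim\frac1n\log|\cK|$ over sequences of such protocols with error tending to zero.
\end{definition}

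Give each player $i$ an instrument $\{\mathcal E^{(i)}_{x_i}:A_i\to A_i'\}_{x_i\in\cX_i}$, that is, a family of completely positive maps whose sum preserves the trace. With $x=(x_1,\ldots,x_m)$, these produce the cq-state
\begin{equation}
\label{eq:omega}
 \omega^{XA'_{[m]}E}=\sum_x\proj x^X\ox\omega_x,\qquad
 \omega_x=\bigl(\mathcal E^{(1)}_{x_1}\ox\cdots\ox\mathcal E^{(m)}_{x_m}\ox\mathrm{id}_E\bigr)\rho .
\end{equation}
The omniscience rate $\RCO$ is the minimum of $R_1+\cdots+R_m$ subject to
\begin{equation}
\label{eq:region}
 \forall i\in[m]\ \ \forall J\subseteq[m]\setminus i\qquad
 \sum_{a\in J}R_a\geq S(X_J|X_{J^c}A_i')_\omega .
\end{equation}
Since $X$ is classical, the constraints with $|J|=1$ force every $R_a\geq0$.

\begin{theorem}[{Salek and Winter \cite[Thm.~2]{SW}}]
\label{thm:key}
For every state $\rho^{A_1\ldots A_mE}$ and all local instruments,
\[
 K_{\mathrm{n.i.}}(\rho)\geq S(X|E)_\omega-\RCO .
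\]
\end{theorem}

The proof has two parts, omniscience and privacy amplification. We establish both in a form that also serves for GHZ distillation, and derive both from one lemma.

\subsection{A second-moment estimate}

The following is the rank-times-purity argument familiar from decoupling proofs such as \cite{HOW}.

\begin{lemma}
\label{lem:moment}
Let $\tau$ be a state and $c$ a constant. For each $n$, let $\Pi$ be a projector, with $\Tr\Pi\tau^{\ox n}\to1$, and let $\Theta$ be a random linear map with $\|\Theta(Z)\|_1\leq c\|Z\|_1$ for all Hermitian $Z$. Suppose that every Hermitian $Z$ with $Z=\Pi Z\Pi$ satisfies
\[
 \operatorname{rank}\Theta(Z)\leq d_n,\qquad \E\|\Theta(Z)\|_2^2\leq\gamma_n\|Z\|_2^2,
\]
where $\limsup\frac1n\log(d_n\gamma_n)<S(\tau)$. Then $\E\|\Theta(\tau^{\ox n})\|_1\to0$.
\end{lemma}

\begin{proof}
Let $P$ be the $\eta$-typical projector of $\tau^{\ox n}$ and put $Z=\Pi P\tau^{\ox n}\Pi$. By (F1) and (F2),
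\[
 \|\tau^{\ox n}-Z\|_1\leq\|\tau^{\ox n}-\Pi\tau^{\ox n}\Pi\|_1+\Tr(\one-P)\tau^{\ox n}\to0,
 \qquad
 \|Z\|_2^2\leq\|P\tau^{\ox n}\|_2^2\leq2^{-n(S(\tau)-\eta)} .
\]
The inequality $\|T\|_1\leq\sqrt{\operatorname{rank}T}\,\|T\|_2$ and concavity of the square root give
\[
 \E\|\Theta(\tau^{\ox n})\|_1\leq c\|\tau^{\ox n}-Z\|_1+\sqrt{d_n\gamma_n\,2^{-n(S(\tau)-\eta)}} .
\]
This tends to zero if $\eta$ is small enough.
\end{proof}

\subsection{Omniscience from dephasing}
\label{sec:CO}

Choose vectors $\ket{\psi_x}^{A'_{[m]}EF}$ with $\Tr_F\psi_x=\omega_x$, for some auxiliary system $F$, and define the unit vector
\[
 \ket\phi=\sum_x\ket x^X\ket{\psi_x} .
\]
For $n$ copies we write $\bx=(\bx_1,\ldots,\bx_m)$ with $\bx_a\in\cX_a^n$, so that $\ket\phi^{\ox n}=\sum_\bx\ket\bx\ket{\psi_\bx}$.

Fix $\delta>0$, and obtain $(R_1,\ldots,R_m)$ by adding $\delta$ to every entry of an optimal tuple in \eqref{eq:region}. Then $\sum_aR_a=\RCO+m\delta$, and each constraint with $J\neq\emptyset$ has slack at least $\delta$. Let $f_a:\cX_a^n\to\cL_a$ be independent uniformly random functions, with $|\cL_a|=\lceil2^{nR_a}\rceil$. Put $f(\bx)=(f_1(\bx_1),\ldots,f_m(\bx_m))$, an element of $\cL=\cL_1\times\cdots\times\cL_m$.

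We view an operator $Z$ on $X^n$ and further systems as a matrix of blocks $Z_{\bx\by}=\bra\bx Z\ket\by$. Measuring $\bx_a$, or only $f_a(\bx_a)$, and forgetting the result gives the channels
\begin{align*}
 \Delta_a&:\ \text{keep the blocks with }\bx_a=\by_a\text{ and set the others to zero},\\
 \cP_a&:\ \text{keep the blocks with }f_a(\bx_a)=f_a(\by_a)\text{ and set the others to zero}.
\end{align*}
All these channels commute. We write $\Delta_I=\prod_{a\in I}\Delta_a$, and use the same symbol for a single copy.

\begin{lemma}
\label{lem:dephase}
Fix a player $i$, let $\sigma=\Tr_{A_i'}\phi$, and put
\[
 \varepsilon_i=\Bigl\|\Bigl(\Delta_i\prod_{a\neq i}\cP_a-\Delta_{[m]}\Bigr)\sigma^{\ox n}\Bigr\|_1 .
\]
Then $\E\,\varepsilon_i\to0$.
\end{lemma}

\begin{proof}
Substituting $\cP_a=\Delta_a+(\cP_a-\Delta_a)$ and expanding, we get
\begin{equation}
\label{eq:expand}
 \Delta_i\prod_{a\neq i}\cP_a-\Delta_{[m]}
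 =\sum_{\emptyset\neq J\subseteq[m]\setminus i}\Theta_J\Delta_{J^c},
 \qquad\Theta_J=\prod_{a\in J}(\cP_a-\Delta_a).
\end{equation}
It therefore suffices to fix $J$ and verify the hypotheses of Lemma \ref{lem:moment} for $\Theta=\Theta_J$ and $\tau=\Delta_{J^c}\sigma$. Each factor of $\Theta_J$ is a difference of two channels, so we can take $c=2^{|J|}$.

The map $\Theta_J$ keeps the block $(\bx,\by)$ if $\bx_a\neq\by_a$ and $f_a(\bx_a)=f_a(\by_a)$ for all $a\in J$, and deletes it otherwise. A given block thus survives with probability at most $\gamma_n=2^{-n\sum_{a\in J}R_a}$. Since $\|Z\|_2^2=\sum_{\bx,\by}\|Z_{\bx\by}\|_2^2$, it follows that $\E\|\Theta_J(Z)\|_2^2\leq\gamma_n\|Z\|_2^2$.

Let $\Pi$ be the $\frac\delta2$-typical projector of $(\Delta_{[m]}\sigma)^{\ox n}$. It is block diagonal, because it is a spectral projector of a block diagonal operator. This has two consequences. First, $\Tr\Pi\tau^{\ox n}=\Tr\Pi(\Delta_{[m]}\sigma)^{\ox n}\to1$. Second, deleting blocks preserves the property $Z=\Pi Z\Pi$, so for such $Z$ the rank of $\Theta_J(Z)$ is at most $d_n=2^{n(S(\Delta_{[m]}\sigma)+\delta/2)}$.

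It remains to compare the exponents. For $I\subseteq[m]$, the states $\Delta_I\sigma$ and $\omega^{X_IA_i'}$ are both direct sums over $x_I$. Their summands are complementary marginals of the vector $(\bra{x_I}\ox\one)\ket\phi$, and so have the same nonzero eigenvalues. Hence $S(\Delta_I\sigma)=S(X_IA_i')_\omega$. Taking $I=[m]$ and $I=J^c$, we find
\[
 \frac1n\log(d_n\gamma_n)-S(\tau)=S(X_J|X_{J^c}A_i')_\omega+\frac\delta2-\sum_{a\in J}R_a\leq-\frac\delta2 .\qedhere
\]
\end{proof}

Now introduce a register $L$ for the hash values and, for each player, a register $Y_i\cong X^n$. The states before and after ideal decoding are
\begin{align*}
 \ket\Phi&=\sum_\bx\ket\bx^{X^n}\ket{f(\bx)}^L\ket{\psi_\bx},\\
 \ket\Psi&=\sum_\bx\ket\bx^{X^n}\ket{f(\bx)}^L\ket{\psi_\bx}\ket\bx^{Y_1}\cdots\ket\bx^{Y_m}.
\end{align*}
By a \emph{decoder} for player $i$ we mean an isometry $A_i'^n\to A_i'^nY_i$ controlled by the basis states of $X_i^n$ and $L$.

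\begin{lemma}[Coherent omniscience]
\label{lem:CO}
There are decoders $W_1,\ldots,W_m$, depending on $f$, such that $\eco=\bigl\|W_1\cdots W_m\ket\Phi-\ket\Psi\bigr\|$ satisfies $\E\,\eco\to0$.
\end{lemma}

\begin{proof}
Let $C_i$ be the nonlocal isometry $\ket\bx^{X^n}\mapsto\ket\bx^{X^n}\ket\bx^{Y_i}$, so that $\ket\Psi=C_1\cdots C_m\ket\Phi$. Fix $i$, and partition the strings $\bx$ into cells according to the value of $(\bx_i,f(\bx))$. For a cell $\mathcal C$, put
\[
 \ket{\alpha_{\mathcal C}}=\sum_{\bx\in\mathcal C}\ket\bx\ket{\psi_\bx},\qquad
 \ket{\beta_{\mathcal C}}=C_i\ket{\alpha_{\mathcal C}} .
\]
Let $G$ consist of all the systems of these vectors other than $A_i'^n$ and $Y_i$. With $\sigma$ as in Lemma \ref{lem:dephase}, $\alpha_{\mathcal C}^G$ is the submatrix of $\sigma^{\ox n}$ indexed by $\mathcal C\times\mathcal C$, and $\beta_{\mathcal C}^G$ is its block diagonal part. Hence $\sum_{\mathcal C}\|\alpha^G_{\mathcal C}-\beta^G_{\mathcal C}\|_1=\varepsilon_i$.

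For each cell, take the isometry $V_{\mathcal C}:A_i'^n\to A_i'^nY_i$ given by (F3). Let $W_i$ apply $V_{\mathcal C}$ when $X_i^nL$ holds the label of $\mathcal C$, and an arbitrary isometry for labels that do not occur. Different cells contribute orthogonal vectors, so
\[
 \|(W_i-C_i)\ket\Phi\|^2=\sum_{\mathcal C}\bigl\|V_{\mathcal C}\ket{\alpha_{\mathcal C}}-\ket{\beta_{\mathcal C}}\bigr\|^2\leq\varepsilon_i .
\]
Neither $W_i$ nor $C_i$ changes the content of $X^n$, so both commute with $C_a$ for $a\neq i$. Therefore
\[
 W_1\cdots W_m-C_1\cdots C_m=\sum_{i=1}^mW_1\cdots W_{i-1}C_{i+1}\cdots C_m\,(W_i-C_i).
\]
Applying this to $\ket\Phi$ gives $\eco\leq\sum_i\sqrt{\varepsilon_i}$, and so $\E\,\eco\leq\sum_i\sqrt{\E\,\varepsilon_i}\to0$.
\end{proof}

\subsection{Privacy amplification and the key protocol}

The next lemma is the usual privacy amplification against quantum side information \cite{RK}. It is a second instance of Lemma \ref{lem:moment}.

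\begin{lemma}
\label{lem:PA}
Let $Q$ be any collection of the systems $A_1',\ldots,A_m',E$, and let $0<\kappa<S(X|Q)_\omega-\sum_aR_a$. Let $g$ be a uniformly random function from the strings $\bx$ to $\cK=\{0,1\}^{\lfloor n\kappa\rfloor}$, independent of $f$. Put
\[
 \nu_k=\sum_{\bx:\,g(\bx)=k}\proj{f(\bx)}^L\ox\psi_\bx^{Q^n},\qquad
 \nu=\sum_k\nu_k,\qquad
 \epa=\sum_k\Bigl\|\nu_k-\frac{\nu}{|\cK|}\Bigr\|_1 .
\]
Then $\E\,\epa\to0$.
\end{lemma}

\begin{proof}
We have $\epa=\|\Theta(\tau^{\ox n})\|_1$ for $\tau=\omega^{XQ}$ and
\[
 \Theta(Z)=\sum_\bx\bigl(\proj{g(\bx)}-u\bigr)\ox\proj{f(\bx)}\ox Z_{\bx\bx}.
\]
This map is a difference of two channels, so $c=2$. For fixed $f$, its summands are independent and have mean zero. As $\|\proj k-u\|_2\leq1$, we get $\E\|\Theta(Z)\|_2^2\leq\sum_\bx\|Z_{\bx\bx}\|_2^2\leq\|Z\|_2^2$, so $\gamma_n=1$.

Let $\Pi$ be $\one^{X^n}$ tensored with the $\eta$-typical projector of $(\omega^Q)^{\ox n}$. Then $\Tr\Pi\tau^{\ox n}\to1$, and for $Z=\Pi Z\Pi$ the rank of $\Theta(Z)$ is at most $d_n=|\cK||\cL|2^{n(S(Q)_\omega+\eta)}$. Finally, $\frac1n\log d_n\to\kappa+\sum_aR_a+S(Q)_\omega+\eta$, which is less than $S(XQ)_\omega$ for small $\eta$. Lemma \ref{lem:moment} applies.
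\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:key}]
We may assume that the bound is positive. Take any $0<\kappa<S(X|E)_\omega-\RCO$, and choose $\delta$ so small that Lemma \ref{lem:PA} applies with $Q=E$. By Lemmas \ref{lem:CO} and \ref{lem:PA}, we can fix $f$ and $g$ for each $n$ so that $\eco+\epa\to0$.

Player $i$ applies the instrument to each copy and broadcasts $f_i(\bx_i)$. The player then applies $W_i$, measures $Y_i$, and outputs $g$ of the result as $K_i$. This protocol is non-interactive.

The state after the broadcasts is obtained from $\Phi$ by measuring $X^nL$ and discarding $F^n$. These operations commute with the decoders, so the final state is the image of $W_1\cdots W_m\ket\Phi$ under a channel. On the input $\Psi$, the same channel produces identical keys and the state $\sum_k\proj k\ox\nu_k$ on $K_1LE^n$, which is at trace distance $\epa/2$ from $u\ox\nu$. The protocol therefore has rate $\kappa$ and error at most $\eco+\epa/2$.
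\end{proof}

\section{GHZ distillation from mixed states}

The players now share $n$ copies of $\rho^{A_1\ldots A_m}$ and may use local operations and classical communication (LOCC).

\begin{definition}
The GHZ distillation capacity $D(\rho)$ is the supremum of $\lim k_n/n$ over sequences of LOCC channels $\Lambda_n$ for which the fidelity between $\Lambda_n(\rho^{\ox n})$ and $\Gamma_m^{\ox k_n}$ tends to one, or equivalently their trace distance tends to zero.
\end{definition}

Lemma \ref{lem:CO} is already a statement about superpositions. To prove the main theorem, it only remains to separate the key registers from the other systems.

\begin{theorem}[{Salek and Winter \cite[Thm.~14]{SW}}]
\label{thm:GHZ}
Let $\ket\psi^{A_1\ldots A_mE}$ be a purification of $\rho^{A_1\ldots A_m}$. Suppose that the local instruments have one Kraus operator per outcome, $\mathcal E^{(i)}_{x_i}(\cdot)=M^{(i)}_{x_i}(\cdot)M^{(i)\dagger}_{x_i}$, and let $\omega$ be the state \eqref{eq:omega} that they produce from $\psi$. Then for every $j\in[m]$,
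\[
 D(\rho)\geq S(X|EA'_{[m]\setminus j})_\omega-\RCO .
\]
\end{theorem}

\begin{proof}
In Section \ref{sec:CO}, take $F$ trivial and $\ket{\psi_x}=(M^{(1)}_{x_1}\ox\cdots\ox M^{(m)}_{x_m}\ox\one^E)\ket\psi$. Let $Q=EA'_{[m]\setminus j}$. We may assume that the bound is positive. Take any $0<\kappa<S(X|Q)_\omega-\RCO$, choose $\delta$ so small that Lemma \ref{lem:PA} applies, and fix $f$ and $g$ for each $n$ so that $\eco+\epa\to0$. The protocol has four steps.

\emph{Step 1: hashing.} Player $i$ applies the isometry $\sum_{x_i}\ket{x_i}\ox M^{(i)}_{x_i}$ to each copy, which gives the global state $\ket\phi^{\ox n}$. The player then measures $f_i(\bx_i)$ projectively and broadcasts the result. The state is now $\Phi$ with the register $L$ measured. From here on $L$ is used only as a control, and at the end it is discarded. The output is therefore unchanged if we leave $L$ unmeasured in the analysis and work with $\ket\Phi$.

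\emph{Step 2: decoding.} Player $i$ applies $W_i$, which is a local operation given the broadcasts. The result is within $\eco$ of $\ket\Psi$. We analyse the remaining steps on $\ket\Psi$.

\emph{Step 3: erasing.} Each player $i$ applies the isometry $\ket\bx^{Y_i}\mapsto\ket\bx^{Y_i}\ket{g(\bx)}^{K_i}$. Each player $i\neq j$ then measures $X_i^nY_i$ in the Fourier basis and sends the outcome to player $j$. If there are $N$ possible tuples of outcomes, the tuple $t$ multiplies the term $\bx$ by $z(t,\bx)/\sqrt N$, where $z(t,\bx)$ is a known number of modulus one. Player $j$ cancels $z(t,\bx)$ by a diagonal unitary on $Y_j$. For every $t$, the normalised state is then
\[
 \sum_{k\in\cK}\ket k^{\ox m}\ket{\theta_k},\qquad
 \ket{\theta_k}=\sum_{\bx:\,g(\bx)=k}\ket{\bx_j}^{X_j^n}\ket\bx^{Y_j}\ket{f(\bx)}^L\ket{\psi_\bx}.
\]

\emph{Step 4: decoupling.} The vectors $\ket{\theta_k}$ live on $LQ^n$ and on $B=X_j^nY_jA_j'^n$, which player $j$ holds. Since $Y_j$ contains $\bx$, tracing out $B$ removes all cross terms. Thus $\theta_k^{LQ^n}=\nu_k$, and the unit vector $\ket\zeta=\sum_k\ket{\theta_k}$ has $\zeta^{LQ^n}=\nu$. By (F3), there are unitaries $U_k$ on $B$ with
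\[
 \sum_k\Bigl\|U_k\ket{\theta_k}-\frac{\ket\zeta}{\sqrt{|\cK|}}\Bigr\|^2
 \leq\sum_k\Bigl\|\nu_k-\frac\nu{|\cK|}\Bigr\|_1=\epa .
\]
Player $j$ applies $\sum_k\proj k^{K_j}\ox U_k$. The resulting vector is within $\sqrt{\epa}$ of
\[
 \frac1{\sqrt{|\cK|}}\sum_k\ket k^{\ox m}\ox\ket\zeta=\ket{\Gamma_m}^{\ox\lfloor n\kappa\rfloor}\ox\ket\zeta .
\]
The players keep $K_1,\ldots,K_m$ and discard everything else.

Steps 3 and 4 form a channel, so they do not increase the error of Step 2. The actual output is therefore within trace distance $\eco+\sqrt{\epa}\to0$ of $\lfloor n\kappa\rfloor$ GHZ states.
\end{proof}

The variants in \cite[Thms.~15 and 16]{SW} follow as bounds on $D(\rho)$. The first is the case of one-dimensional systems $A_i'$. In the second, each player rotates every block of $b$ systems $A_i'$ by a unitary that depends on all the outcomes in that block, which turns $\omega^{\ox b}$ into a state $\widetilde\omega$. To treat it, run the proof on $\rho^{\ox b}$ with the product instruments, whose omniscience rate is $b\RCO$. After Step 2, let player $i$ apply the unitaries controlled by $Y_i$. Lemma \ref{lem:PA} uses only the size of the range of $f$, so it applies to $\widetilde\omega$, and we obtain
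\[
 D(\rho)\geq\frac1bS(X^b|E^bA'^b_{[m]\setminus j})_{\widetilde\omega}-\RCO .
\]
Unlike the main theorem, these two variants are stated in \cite{SW} for the non-interactive capacity. The protocol above communicates twice, in Steps 1 and 3, so we claim them only for $D(\rho)$.

\section{Discussion}

The difficulty in simultaneous decoding is that there is one test for each set $J$ of wrongly guessed strings. These tests need not commute, and the constructions of \cite{Sen,Wilde:tilt} serve to merge them into one measurement. In \eqref{eq:expand}, the same sets $J$ index the terms of a sum. After the triangle inequality, each term is smoothed with its own typical projector, and projectors belonging to different sets never meet. The price is that the decoder is specified only through Uhlmann's theorem.

The other saving comes from treating the hash values as public information. They then cost $\log|\cL|$ in the rank bound of Lemma \ref{lem:PA}, which is the same as the number of GHZ states spent in \cite{SW} on sending them coherently. No entanglement has to be borrowed and recycled, and one privacy amplification lemma serves both theorems. The two rates differ only in the choice of $Q$. A key must be independent of $E^nL$, whereas Step 4 needs it to be independent of the other players' residual systems as well.

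\end{document}
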